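# Fast Learning Rates for Stochastic Optimization: Landscape Entropy in Place of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth losses with a Polyak–Łojasiewicz (PL) population risk, Li and Liu proved high-probability excess risk bounds of order $1/n^2$ in the low-noise regime. Their bounds need $n\gtrsim\kappa^2d$ examples, where $\kappa$ is the condition number and $d$ the dimension. Later dimension-free bounds assume a stable algorithm or a curved empirical risk. We make neither assumption. For empirical risk minimization (ERM), we obtain the same rate with $d$ replaced by $\min\{d,H\log2\kappa\}$, and with PL weakened to quadratic growth. Here $H$ is a local covering entropy of the near-minimizers of the observed empirical risk. It is $O(k+\log N)$ for a landscape with $N$ valleys of dimension $k$, whatever $d$ is. The new threshold is optimal up to the factor $\log2\kappa$. We prove a corresponding result for all approximate stationary points and apply it to multi-pass stochastic gradient descent (SGD).

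**Keywords:** excess risk, nonconvex learning, sample complexity, local entropy, stability

## 1. Introduction

### 1.1 Background

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\rho$, and let $f(w;z)$ be a loss with parameter $w\in\mathbb R^d$. The population and empirical risks are

$$F(w)=\mathbb E_{z\sim\rho}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i).$$

ERM returns a minimizer of $F_S$. Multi-pass SGD draws independent uniform indices $j_t\in\{1,\dots,n\}$ and iterates

$$w_{t+1}=w_t-\eta_t\nabla f(w_t;z_{j_t}).\tag{1}$$

Suppose that the losses are $\beta$-smooth and that $F$ is $\mu$-PL with minimizer $w^*$. Put $\kappa=\beta/\mu$. Suppose also that $\nabla f(w^*;z)$ satisfies a Bernstein condition with parameters $(\sigma,B_*)$. Li and Liu (2021, Theorem 26 and its proof) show that, with probability $1-\delta$, the excess risk of ERM over a ball of radius $R$ is at most a constant times

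$$\mathcal E(n,\delta)=\frac{\sigma^2\log(2/\delta)}{\mu n}+\frac{B_*^2\log^2(2/\delta)}{\mu n^2}+\frac{\mu}{n^2},$$

provided that

$$n\gtrsim\kappa^2\Big(d+\log\frac{\log(2nR+2)}{\delta}\Big).\tag{2}$$

For nonnegative losses $\sigma^2\le2\beta F(w^*)$, so the rate is $O(1/n^2)$ when $F(w^*)=O(1/n)$. All their $O(1/n^2)$ theorems, including those for SGD, require (2).

Condition (2) charges for every parameter, including those in which the problem is well behaved. The known dimension-free results avoid this cost by assuming stability or empirical curvature. These assumptions can fail because of a single nonconvex direction or two competing basins. We ask whether the sample size can depend only on the part of the observed landscape that lacks curvature.

### 1.2 Main Contributions

Fix a point $w$ and a radius $t$. Consider the points within distance $t$ of $w$ whose empirical risk is within $\mu t^2/256$ of the minimum. The *landscape entropy* $H$ is the logarithm of the number of balls of radius $t/4$ needed to cover them, maximized over $t$.

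1. **ERM.** The rate $\mathcal E(n,\delta)$ holds with $d$ in (2) replaced by $\min\{d,H\log2\kappa\}$ (Theorem 5). The entropy is evaluated on the realized sample only.
2. **Stationary points and SGD.** An analogous entropy of near-stationary points controls every point with a small empirical gradient (Theorems 8 and 9). This gives the fast rate for SGD with no curvature assumption on $F_S$ (Theorem 10).
3. **Sharpness.** For ERM, the sample size cannot be reduced below order $\kappa^2(H+\log(1/\delta))$ (Proposition 7).

**Organization of the paper.** Section 2 discusses earlier work and Section 3 lists the assumptions. Sections 4 and 5 state the results, and Section 6 proves the theorems. Section 7 concludes. The appendices contain the entropy estimates, the standard inequalities we use, and the lower bound.

## 2. Related Work

### 2.1 Stability

Klochkov and Zhivotovskiy (2021) obtained high-probability rates of order $(\log n)/n$ from uniform stability. Zhu et al. (2025) reached a dimension-free $\tilde O(1/n^2)$ rate for Lipschitz smooth losses from uniform stability of gradients. Nguyen-Cung and Nguyen (2026a,b) removed the logarithmic factors. Their second paper also gives $O(1/n^2)$ rates for all smooth empirical minimizers under empirical PL conditions. Gonen and Shalev-Shwartz (2017) and Escande (2024) use geometric conditions on $F_S$ that hold with high probability. Foster et al. (2019) combine stability with complexity for hypothesis sets that vary stably with the sample.

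Our proof builds on an idea of Nguyen-Cung and Nguyen (2026a). They interpret an exponential moment as the expected number of fixed points of a random threshold map on the cube, and bound that number using uniform stability. We count the analogous points scale by scale using the observed landscape, and the algorithm may be unstable.

### 2.2 Uniform Convergence

Zhang et al. (2017) proved $O(1/n^2)$ rates for convex ERM with a dimension-dependent threshold. Mei et al. (2018) and Foster et al. (2018) studied uniform convergence of nonconvex gradients. Condition (2) comes from the localized version of Xu and Zeevi (2020). It is still present in the revised version of Li and Liu's paper (Li, Tang and Liu).

Data-dependent local Rademacher bounds also examine empirical near-minimizers (Bartlett et al., 2005; Koltchinskii, 2006). They measure the complexity of that whole set, which typically contains a $d$-dimensional ball. Our entropy assigns no cost to a ball of radius $t/4$ at scale $t$. It has the form of the local entropy of Le Cam (1973) and Birgé (1983), restricted to a random sublevel set.

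The number of near-optimizers plays a related role in private maximization (Chaudhuri et al., 2014) and in the study of multiple peaks of Gaussian fields (Ding et al., 2015).

## 3. Assumptions

The sample space is standard Borel, and $f$ is measurable and integrable in $z$. As in Li and Liu (2021), $W=B(w^*,R)$ is a closed Euclidean ball centered at a minimizer of $F$. Throughout, $\delta\in(0,1)$, $C$ is a sufficiently large absolute constant, and

$$p=\log\frac{2\log_2(4\kappa nR+2)}{\delta}.$$

**Assumption 1 (Smoothness).** For each $z$, the map $\nabla f(\cdot;z)$ is $\beta$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Noise Condition).** For all integers $k\ge2$,

$$\mathbb E\|\nabla f(w^*;z)\|^k\le\tfrac12k!\,\sigma^2B_*^{k-2}.$$

**Assumption 3 (Quadratic Growth).** For all $w\in W$, $F(w)-F(w^*)\ge\frac\mu2\|w-w^*\|^2$.

**Assumption 4 (Polyak–Łojasiewicz).** For all $w\in W$, $F(w)-F(w^*)\le\frac1{2\mu}\|\nabla F(w)\|^2$.

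**Remark 1.** Assumptions 1 and 3 give $\nabla F(w^*)=0$ and $\kappa\ge1$. Assumption 3 follows from the PL condition on $\mathbb R^d$ when the minimizer is unique (Karimi et al., 2016). Uniqueness is implicit in Li and Liu's argument, since their Lemma 46 treats one fixed $w^*$ as the minimizer nearest to every point.

**Assumption 5 (Stochastic Gradients).** The losses are nonnegative and $f(w_1;z)\le f_0$. Along (1), for all $t$ and $z$,

$$\sqrt{\eta_t}\|\nabla f(w_t;z)\|\le G,\qquad \mathbb E_{j_t}\|\nabla f(w_t;z_{j_t})-\nabla F_S(w_t)\|^2\le\nu^2.$$

**Remark 2.** Assumption 5 collects the conditions used for SGD by Lei and Tang (2021) and by Li and Liu (2021). We need it only in Theorem 10.

## 4. Minimization Scenario

**Definition 3 (Landscape Entropy).** For $u\in W$, define the residuals

$$r^0_S(u)=\sqrt{\frac{F_S(u)-\min_WF_S}{\mu}},\qquad r^1_S(u)=\frac{\|\nabla F_S(u)\|}{\mu}.$$

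For $i\in\{0,1\}$, let

$$L^i_S(w,t)=\{u\in W:\ \|u-w\|\le t,\ \ r^i_S(u)\le t/16\}.$$

Let $N^i_S(w,t)$ be the least positive number of closed balls of radius $t/4$ that cover this set. The landscape entropy at $w$ is

$$H^i_S(w)=\sup_{j\in\mathbb Z}\log N^i_S(w,2^j).$$

**Proposition 4.** Suppose Assumption 1 holds and $\mu\le\beta$. For every $S$, every $w\in W$ and $i\in\{0,1\}$:

**(a)** $H^i_S(w)\le d\log9$.

**(b)** If $r_S^i\ge\frac12\operatorname{dist}(\cdot,K)$ on $W$, where $K$ is a union of $N$ affine subspaces of dimension at most $k$, then $H^i_S(w)\le\log N+3k$.

**(c)** If $F_S$ is $\mu$-strongly convex on every translate of a subspace of codimension $k$, then $H^i_S(w)\le k\log(97\kappa)$.

The subspaces may depend arbitrarily on $S$. In (b), the points of $K$ need not be minimizers, and the condition places no restriction on $F_S$ along $K$.

**Theorem 5.** Suppose Assumptions 1–3 hold. With probability at least $1-\delta$, every $w\in W$ for which

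$$n\ge C\kappa^2\big(\min\{d,\ H^0_S(w)\log2\kappa\}+p\big)$$

satisfies

$$F(w)-F(w^*)\le C\,\mathcal E(n,\delta)+C\kappa^2\big(F_S(w)-\min_WF_S\big).$$

In particular, suppose the losses are nonnegative and $F(w^*)=O(1/n)$. Then every empirical minimizer meeting the sample size condition has excess risk $O(\log^2(2/\delta)/n^2)$.

**Remark 6.** Bounding the minimum by $d$ recovers Theorems 22 and 26 of Li and Liu (2021), up to absolute constants and a factor $\kappa$ inside the double logarithm.

The improvement can be arbitrarily large. Suppose each loss is $\mu$-strongly convex in all but $k$ of its parameters, and is an arbitrary smooth function of those $k$. By Proposition 4(c), the fast rate then holds for

$$n\gtrsim\kappa^2(k\log^22\kappa+p)$$

in every dimension. In this class ERM can jump between basins and $F_S$ can have spurious local minima. The hypotheses of Zhu et al. (2025) and Nguyen-Cung and Nguyen (2026b) therefore need not hold. Their result under empirical PL is not contained in ours, since it needs no population curvature.

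Theorem 5 can also be read as a dichotomy. Once $n\ge2C\kappa^2p$, either ERM attains the fast rate, or at some radius $t$ it is surrounded by $\exp(\Omega(n/(\kappa^2\log2\kappa)))$ near-minimizers that are pairwise $t/4$ apart.

**Proposition 7.** For all integers $d\ge k\ge1$ and $n\ge m\ge1$, there is a problem with nonnegative losses satisfying Assumptions 1–4 such that:

- $R=4$, $\sigma=0$ and $n\ge\kappa^2m/1665^2$;
- $H^0_S(w)\le3k$ for all $S$ and $w$;
- with probability at least $\frac12\min\{1,2^ke^{-3m}\}$, every ERM has excess risk at least $\mu/4$.

Here $B_*$ can be arbitrarily small, so the fast rate would be $O(\mu/n^2)$. Taking $m$ to be a small multiple of $k+\log(1/\delta)$ shows that the dependence on $\kappa$, $H$ and $\delta$ in Theorem 5 is optimal up to the factor $\log2\kappa$.

## 5. Stationarity Scenario

SGD need not find a global minimizer of $F_S$. We therefore turn to points with small empirical gradient. The individual losses may be nonconvex throughout this section.

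### 5.1 Convex Population Risks

**Theorem 8.** Suppose Assumptions 1–3 hold and $F$ is convex. With probability at least $1-\delta$, every $w\in W$ for which

$$n\ge C\kappa^2\big(\min\{d,\ H^1_S(w)\log2\kappa\}+p\big)$$

satisfies

$$F(w)-F(w^*)\le C\,\mathcal E(n,\delta)+\frac{C\kappa^2}{\mu}\|\nabla F_S(w)\|^2.\tag{3}$$

### 5.2 Nonconvex Population Risks

**Theorem 9.** Suppose Assumptions 1–4 hold. With probability at least $1-\delta$, inequality (3) holds at every $w\in W$ for which

$$n\ge C\kappa^2\big(\min\{d,\ H^1_S(w)\log2\kappa+\kappa^2\log^22\kappa\}+p\big).$$

**Theorem 10.** Run (1) with deterministic step sizes $\eta_t\le1/(2\beta)$ under Assumption 5. Suppose the assumptions of Theorem 8 or Theorem 9 hold with $R=\|w_1-w^*\|+G\sum_{t\le T}\sqrt{\eta_t}$. With probability at least $1-2\delta$, if $w_1,\dots,w_T$ meet the sample size condition of that theorem, then

$$\frac{\sum_{t\le T}\eta_tF(w_t)}{\sum_{t\le T}\eta_t}-F(w^*)\le C\,\mathcal E(n,\delta)+\frac{C\kappa^2}{\mu}\cdot\frac{f_0+\beta\nu^2\sum_{t\le T}\eta_t^2+(G^2+\nu^2/\beta)\log(1/\delta)}{\sum_{t\le T}\eta_t}.$$

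For $\eta_t=1/(2\beta\sqrt T)$, $T\asymp n^4$ and $F(w^*)=O(1/n)$, the right side is $O(\log^2(2/\delta)/n^2)$.

**Remark 11.** The rate and iteration count match Theorem 1 of Li, Tang and Liu, which requires (2). Theorems 8 and 9 hold simultaneously over $w$, so they can be combined with the optimization guarantee of any other algorithm. We do not know whether the term $\kappa^2\log^22\kappa$ in Theorem 9 is necessary. The same holds for the factor $\kappa^2$ on the optimization error, which is absent under (2).

## 6. Proofs

### 6.1 Basic Lemma

For $\varepsilon,\varepsilon'\in\{-1,1\}^n$, write $I(\varepsilon,\varepsilon')=\{i:\varepsilon_i\ne\varepsilon_i'\}$. The next lemma develops the random thresholds of Nguyen-Cung and Nguyen (2026a). It adds Simes' inequality and a Gaussian change of measure of the kind used by Catoni and Giulini (2017). The Gaussian term is what keeps the final rate independent of the entropy.

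**Lemma 12.** Let $A\subseteq\{-1,1\}^n$, and let $\Delta(\varepsilon)\in\mathbb R^n$ be given for $\varepsilon\in A$. Let $x_0,\zeta_1,\dots,\zeta_n\in\mathbb R^d$, and put

$$x_\varepsilon=x_0+\tfrac12\sum_i\varepsilon_i\zeta_i,\qquad \Gamma(\varepsilon,\varepsilon')=\sum_{i\in I(\varepsilon,\varepsilon')}\big(\Delta_i(\varepsilon)+\Delta_i(\varepsilon')\big).$$

There is a random set $X\subseteq A$ with the following properties.

**(a)** For each $\varepsilon\in A$,

$$\mathbb P(\varepsilon\in X)\ge2^{-n-1}\exp\Big(\tfrac12\sum_i\Delta_i(\varepsilon)-\tfrac18\sum_i\Delta_i(\varepsilon)^2-\tfrac12\|x_\varepsilon\|^2-\tfrac18\sum_i\|\zeta_i\|^2\Big).$$

**(b)** For all $\varepsilon,\varepsilon'\in X$,

$$\frac{|I(\varepsilon,\varepsilon')|^2}{2n}+\|x_\varepsilon-x_{\varepsilon'}\|^2\le\Gamma(\varepsilon,\varepsilon').$$

**(c)** For $u>0$, any subset of $X$ on which $\Gamma\le2nu^2$ has at most $e^{4nu}$ elements.

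**Proof.** Take independent standard logistic variables $Y_1,\dots,Y_n$ and an independent standard Gaussian vector $\gamma$. Define

$$m_i(\varepsilon)=\Delta_i(\varepsilon)+\varepsilon_i\langle\gamma-x_\varepsilon,\zeta_i\rangle,\qquad M_i(\varepsilon)=m_i(\varepsilon)+\varepsilon_iY_i.$$

Put $\varepsilon$ in $X$ if, for every $j$, the $j$-th smallest of $M_1(\varepsilon),\dots,M_n(\varepsilon)$ exceeds $j/(2n)$.

(a) Fix $\varepsilon$ and condition on $\gamma$. All the $M_i$ are positive with probability

$$\prod_i\frac{e^{m_i/2}}{2\cosh(m_i/2)}\ge2^{-n}\exp\Big(\sum_i\big(m_i/2-m_i^2/8\big)\Big).\tag{4}$$

Given this event they are independent, and for $y\ge0$,

$$\mathbb P(M_i>y\mid M_i>0)=\frac{1+e^{-m_i}}{1+e^{y-m_i}}\ge e^{-y}\ge1-y.$$

They therefore dominate independent uniform variables. By Lemma 16(a), $\varepsilon\in X$ with conditional probability at least $1/2$.

It remains to average (4) over $\gamma$. For a quadratic function $h$, a Gaussian shift and Jensen's inequality give

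$$\mathbb Ee^{h(\gamma-x)}=\mathbb Ee^{h(\gamma)-\langle\gamma,x\rangle-\|x\|^2/2}\ge e^{\mathbb Eh(\gamma)-\|x\|^2/2}.$$

Applying this to the exponent in (4), with $x=x_\varepsilon$, proves (a).

(b) Let $I=I(\varepsilon,\varepsilon')$. For $i\in I$, the terms containing $Y_i$ and $\gamma$ cancel in $M_i(\varepsilon)+M_i(\varepsilon')$. Since $x_\varepsilon-x_{\varepsilon'}=\sum_{i\in I}\varepsilon_i\zeta_i$,

$$\sum_{i\in I}M_i(\varepsilon)+\sum_{i\in I}M_i(\varepsilon')+\|x_\varepsilon-x_{\varepsilon'}\|^2=\Gamma(\varepsilon,\varepsilon').\tag{5}$$

For members of $X$, each of the two sums is at least $\sum_{j\le|I|}j/(2n)\ge|I|^2/(4n)$.

(c) Fix a member $\varepsilon$ of the subset. Each member $\varepsilon'$ is determined by $I=I(\varepsilon,\varepsilon')$, and (5) gives $\sum_{i\in I}M_i(\varepsilon)\le2nu^2$. The number of such sets $I$ is at most

$$e^{2nu}\prod_i\big(1+e^{-M_i(\varepsilon)/u}\big)\le\exp\Big(2nu+\sum_{j\ge1}e^{-j/(2nu)}\Big)\le e^{4nu}.\qquad\blacksquare$$

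### 6.2 Test Functions

Let $P$ and $P_S$ denote population and sample averages. Put

$$\xi(z)=\nabla f(w^*;z),\qquad \xi_S=P_S\xi,\qquad g_w(z)=\nabla f(w;z)-\xi(z).$$

Let $\delta_0=\delta/46$ and

$$a=\sigma\sqrt{\frac{2\log(2/\delta_0)}{n}}+\frac{2B_*\log(2/\delta_0)}{n}.$$

Since $P\xi=0$, Lemma 16(b) gives $\mathbb P(\|\xi_S\|>a)\le\delta_0$.

We prove Theorems 5, 8 and 9 together. In each case we choose a residual $r_S$, the corresponding entropy $H_S$, a length $\tau(w)$ and a test function $\phi_w$.

- **Case I (Theorem 5).** Take $r_S=r_S^0$, $\tau(w)^2=2(F(w)-F(w^*))/\mu$, and $\phi_w(z)=f(w;z)-f(w^*;z)-\langle\xi(z),w-w^*\rangle$.
- **Case II (Theorem 8).** Take $r_S=r_S^1$, the same $\tau$, and $\phi_w=\langle g_w,v_w\rangle$ with $v_w=w-w^*$.
- **Case III (Theorem 9).** Take $r_S=r_S^1$, $\tau(w)=\|\nabla F(w)\|/\mu$, and $\phi_w=\langle g_w,v_w\rangle$ with $v_w=\nabla F(w)/\mu$.

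In all three cases the assumptions give, for $w\in W$,

$$\|w-w^*\|\le\tau(w)\le\kappa R,\qquad F(w)-F(w^*)\le\tfrac\mu2\tau(w)^2\le P\phi_w.\tag{6}$$

If $\tau(w)\le s$, then $\|g_w\|\le\beta s$, $\|v_w\|\le s$ and $|\phi_w|\le\beta s^2$. In Cases I and II, $w\mapsto\phi_w(z)$ is $2\beta s$-Lipschitz on $B(w^*,s)$. In Case III, $w\mapsto v_w$ is $\kappa$-Lipschitz.

Let $s$ be an integer power of two. Call $w\in W$ a *witness for $S$ at scale $s$* if

$$s/2<\tau(w)\le s,\qquad \|\xi_S\|\le a\le2^{-13}\mu s,\qquad r_S(w)\le2^{-21}s/\kappa.$$

For a witness, $P_S\phi_w$ is at most $\mu r_S(w)^2+as$ in Case I, and at most $(\mu r_S(w)+a)s$ otherwise. By (6), $P\phi_w\ge\mu s^2/8$. Hence every witness satisfies

$$(P-P_S)\phi_w\ge\mu s^2/16.\tag{7}$$

### 6.3 Counting Bound

Fix pairs $(z_i^+,z_i^-)$ for $i\le n$, and write $S_\varepsilon=(z_i^{\varepsilon_i})_{i\le n}$. Put

$$V=\frac1{n^2}\sum_i\|\xi(z_i^+)-\xi(z_i^-)\|^2,\qquad Q=\frac{n}{2^{16}\kappa^2},\qquad J=\lceil17+\log_2\kappa\rceil.$$

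Let $\chi=0$ in Cases I and II, and $\chi=\lceil\kappa^2\rceil\log(n+1)$ in Case III.

**Lemma 13.** Fix a scale $s$ and a number $H\ge0$. Suppose $V\le16a^2$ and $J(H+\chi)\le Q/512$. Let $A$ be a set of sign vectors such that each $\varepsilon\in A$ has a witness $w_\varepsilon$ for $S_\varepsilon$ at scale $s$ with

$$H_{S_\varepsilon}(w_\varepsilon)\le H,\qquad (P_{S_{-\varepsilon}}-P_{S_\varepsilon})\phi_{w_\varepsilon}\ge\mu s^2/32.$$

Then $2^{-n}|A|\le2e^{-Q/128}$.

**Proof.** Set

$$\lambda=\frac{Q}{n\mu s^2},\qquad \Lambda=8\lambda\beta s=\frac{2^{-13}}{\kappa s},\qquad b=\frac{2\beta s}{\sqrt n}.$$

Apply Lemma 12 with

$$\Delta_i(\varepsilon)=\lambda\varepsilon_i\big(\phi_{w_\varepsilon}(z_i^-)-\phi_{w_\varepsilon}(z_i^+)\big),\qquad x_\varepsilon=\frac{\xi_{S_\varepsilon}}b,\qquad \zeta_i=\frac{\xi(z_i^+)-\xi(z_i^-)}{nb}.$$

*Step 1: a lower bound on $\mathbb E|X|$.* By hypothesis, $\frac12\sum_i\Delta_i\ge Q/64$. Since $|\Delta_i|\le2\lambda\beta s^2$, we have $\frac18\sum_i\Delta_i^2\le2^{-17}Q$. Since $b^2=\mu^2s^2/(2^{14}Q)$ and $a\le2^{-13}\mu s$,

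$$\tfrac12\|x_\varepsilon\|^2+\tfrac18\sum_i\|\zeta_i\|^2\le\frac{5a^2}{2b^2}\le\frac Q{512}.$$

Lemma 12(a) now gives

$$\mathbb E|X|\ge2^{-n-1}|A|\,e^{3Q/256}.\tag{8}$$

We next bound $|X|$ for every realization. Call a subset of $X$ a *$t$-cluster* if all its pairs satisfy

$$\|w_\varepsilon-w_{\varepsilon'}\|\le t,\qquad |I(\varepsilon,\varepsilon')|\le K_t:=8n\Lambda t.$$

Since $\Gamma\le4\lambda\beta s^2|I|$, Lemma 12(b) gives $|I|\le n\Lambda s$ on $X$. Thus $X$ is a $2s$-cluster.

Put $t_j=2^{2-j}s$ for $1\le j\le J$. Then $t_1=2s$ and $2^{-16}s/\kappa<t_J\le2^{-15}s/\kappa$. For $t=t_j$, Steps 2 and 3 split any $t$-cluster into at most $e^{\chi+H}$ many $(t/2)$-clusters.

*Step 2: controlling $\Gamma$.* We split the $t$-cluster into at most $e^\chi$ parts, on each of which

$$\Gamma\le\Lambda tK_t=8n\Lambda^2t^2.\tag{9}$$

In Cases I and II no splitting is needed, because the Lipschitz bound gives $\Gamma\le4\lambda\beta st|I|$.

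In Case III, fix a member $\varepsilon^\circ$ of the cluster, with witness $w^\circ$. Put

$$y_i=g_{w^\circ}(z_i^-)-g_{w^\circ}(z_i^+),\qquad U_\varepsilon=\sum_{i\in I(\varepsilon,\varepsilon^\circ)}\varepsilon_iy_i.$$

Replacing $g_{w_\varepsilon}$ by $g_{w^\circ}$ changes $\Delta_i(\varepsilon)$ by at most $2\lambda\beta st$. Also $U_\varepsilon-U_{\varepsilon'}=\sum_{i\in I(\varepsilon,\varepsilon')}\varepsilon_iy_i$. Therefore

$$\Gamma(\varepsilon,\varepsilon')\le4\lambda\beta stK_t+\lambda\langle U_\varepsilon-U_{\varepsilon'},v_{w_\varepsilon}-v_{w_{\varepsilon'}}\rangle\le4\lambda\beta stK_t+\lambda\kappa t\|U_\varepsilon-U_{\varepsilon'}\|.$$

The vector $U_\varepsilon/K_t$ lies in the convex hull of the $n+1$ vectors $0,-\varepsilon_1^\circ y_1,\dots,-\varepsilon_n^\circ y_n$, each of norm at most $2\beta s$. By Lemma 16(c), it is within $2\beta s/\kappa$ of an average of $\lceil\kappa^2\rceil$ of them. There are at most $e^\chi$ such averages. Group the members by the average assigned to them. Within a group $\|U_\varepsilon-U_{\varepsilon'}\|\le4\beta sK_t/\kappa$, which gives (9).

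*Step 3: using the entropy.* Take $\varepsilon,\varepsilon'$ in one part. Write $S,S'$ for their samples and $w,w'$ for their witnesses. By (9) and Lemma 12(b),

$$|I(\varepsilon,\varepsilon')|\le4n\Lambda t=K_{t/2},\qquad \|\xi_S-\xi_{S'}\|\le3b\sqrt n\,\Lambda t=6\beta s\Lambda t.$$

Consequently, for all $u\in B(w^*,s)$,

$$\|\nabla F_S(u)-\nabla F_{S'}(u)\|\le\|\xi_S-\xi_{S'}\|+\frac{2\beta s|I(\varepsilon,\varepsilon')|}n\le14\beta s\Lambda t\le\frac{\mu t}{512}.\tag{10}$$

Both $r_S(w)$ and $r_{S'}(w')$ are at most $t_J/32\le t/32$. In Cases II and III, (10) gives $r_S(w')\le t/16$ directly. In Case I, integrate (10) along the segment from $w$ to $w'$, and use $F_{S'}(w)\ge\min_WF_{S'}$. This gives

$$r_S(w')^2\le r_S(w)^2+r_{S'}(w')^2+t^2/512\le t^2/256.$$

So all witnesses of the part lie in the single set $L_S(w,t)$ of Definition 3. That set is covered by at most $e^H$ balls of radius $t/4$. Splitting the part according to these balls produces $(t/2)$-clusters.

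*Step 4: conclusion.* After $J$ rounds there are at most $e^{J(H+\chi)}\le e^{Q/512}$ pieces, and each satisfies (9) with $t=t_J$. By Lemma 12(c) with $u=2\Lambda t_J$, each piece has at most

$$e^{8n\Lambda t_J}=e^{64\kappa Qt_J/s}\le e^{Q/512}$$

elements. Hence $|X|\le e^{Q/256}$ always. Comparing with (8) proves the lemma. $\blacksquare$

### 6.4 Optimization Error

The following is a variant of a bound of Lei and Tang (2021).

**Lemma 14.** Suppose Assumptions 1 and 5 hold and $\eta_t\le1/(2\beta)$. For each $S$, with probability at least $1-\delta$,

$$\sum_{t\le T}\eta_t\|\nabla F_S(w_t)\|^2\le2f_0+2\beta\nu^2\sum_{t\le T}\eta_t^2+16(G^2+\nu^2/\beta)\log(1/\delta).$$

**Proof.** Write $D_t=\nabla F_S(w_t)$ and $\hat D_t=\nabla f(w_t;z_{j_t})$. Put

$$N_t=\eta_t\langle D_t,D_t-\hat D_t\rangle,\qquad R_t=\tfrac\beta2\eta_t^2\|\hat D_t\|^2.$$

Smoothness and nonnegativity give $\sum_t\eta_t\|D_t\|^2\le f_0+\sum_t(N_t+R_t)$.

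We have $|N_t|\le2G^2$ and $0\le R_t\le G^2/4$. Conditionally on the past,

$$\mathbb EN_t=0,\qquad \mathbb EN_t^2\le\frac{\nu^2}{2\beta}\eta_t\|D_t\|^2,\qquad \mathbb ER_t\le\tfrac14\eta_t\|D_t\|^2+\tfrac12\beta\nu^2\eta_t^2.$$

Take $\theta^{-1}=8(G^2+\nu^2/\beta)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\theta^{-1}\log\mathbb Ee^{\theta(N_t+R_t)}\le\tfrac{17}{16}\mathbb ER_t+\tfrac18\eta_t\|D_t\|^2\le\tfrac12\eta_t\|D_t\|^2+\beta\nu^2\eta_t^2.$$

Apply Markov's inequality to the associated exponential supermartingale. With probability at least $1-\delta$,

$$\sum_t(N_t+R_t)\le\tfrac12\sum_t\eta_t\|D_t\|^2+\beta\nu^2\sum_t\eta_t^2+\theta^{-1}\log(1/\delta).$$

Rearranging proves the claim. $\blacksquare$

### 6.5 Proof of Theorems 5, 8 and 9

**Lemma 15.** If the $2n$ points $z_i^\pm$ are i.i.d. from $\rho$, then $\mathbb P(V>16a^2)\le11\delta_0$.

**Proof.** Condition on the pairs and let $\varepsilon$ be uniform. The variable $\|\xi_{S_\varepsilon}-\xi_{S_{-\varepsilon}}\|^2$ has mean $V$ and second moment at most $3V^2$. If $V>16a^2$, the Paley–Zygmund inequality shows that it exceeds $4a^2$ with probability at least $3/16$. In that event one of $\|\xi_{S_\varepsilon}\|$ and $\|\xi_{S_{-\varepsilon}}\|$ exceeds $a$. Hence $\frac3{16}\mathbb P(V>16a^2)\le2\delta_0$. $\blacksquare$

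**Proof of the theorems.** We may assume $n\ge C\kappa^2p$, since otherwise no point meets the sample size condition. By (6), it suffices to show that every point meeting the condition satisfies

$$\tau(w)\le\max\{2^{13}a/\mu,\ 1/n,\ 2^{21}\kappa\,r_S(w)\}.\tag{11}$$

If $\|\xi_S\|\le a$, a point violating (11) is a witness at some scale $s\in(1/n,2\kappa R)$. There are at most $N_0=\log_2(4\kappa nR+2)$ such scales, and $e^{-p}=\delta/(2N_0)$.

*First suppose $n\ge C\kappa^2(d+p)$.* At each scale apply Lemma 16(d). In Case I apply it to $\phi_w$ with $w\in B(w^*,s)$. In the other cases apply it to $\langle g_w,v\rangle$ with $(w,v)\in B(w^*,s)\times B(0,s)$. With probability at least $1-\delta/2$, at every scale,

$$\sup_{\tau(w)\le s}(P-P_S)\phi_w\lesssim\beta s^2\sqrt{(d+p)/n}.$$

For large $C$ this is less than $\mu s^2/16$, so (7) excludes all witnesses. The total failure probability is at most $\delta_0+\delta/2\le\delta$.

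*Now suppose $n<C\kappa^2(d+p)$.* Every point meeting the condition then has

$$H_S(w)\le H:=\frac{n}{C\kappa^2\log2\kappa}.$$

In Case III, such a point exists only if $n\ge C\kappa^4\log^22\kappa$, so we assume this as well. Note that $J=O(\log2\kappa)$ and that $n/\log(n+1)$ is increasing. For large $C$ it follows that $J(H+\chi)\le Q/512$ and $Q/128\ge3p$.

Let $\mathcal A$ be the event that $S$ has a witness of entropy at most $H$ at one of the above scales. On $\mathcal A$, select such a witness $w_S$ as a function of $S$, and let $s$ be its scale. The defining relation is Borel, so the Jankov–von Neumann theorem provides a universally measurable selection.

Let $\tilde S$ be an independent copy of $S$. Given $S\in\mathcal A$, Chebyshev's inequality gives

$$\mathbb P\big((P-P_{\tilde S})\phi_{w_S}>\mu s^2/32\mid S\big)\le1024\kappa^2/n\le1/2.$$

By (7), the event

$$\mathcal A'=\{S\in\mathcal A,\ \ (P_{\tilde S}-P_S)\phi_{w_S}\ge\mu s^2/32\}$$

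therefore has probability at least $\mathbb P(\mathcal A)/2$.

Represent $(S,\tilde S)$ as $(S_\varepsilon,S_{-\varepsilon})$, with i.i.d. pairs and independent uniform signs. Condition on the pairs. When $V\le16a^2$, apply Lemma 13 at each scale. Together with Lemma 15, this gives

$$\mathbb P(\mathcal A')\le11\delta_0+2N_0e^{-Q/128}.$$

The probability that (11) fails at some point meeting the condition is thus at most

$$\delta_0+\mathbb P(\mathcal A)\le23\delta_0+4N_0e^{-3p}\le\delta.\qquad\blacksquare$$

### 6.6 Proof of Theorem 10

Step $t$ has length at most $G\sqrt{\eta_t}$, so all iterates lie in $W$. Average (3) over the iterates with weights $\eta_t$. Then apply Lemma 14 and a union bound. $\blacksquare$

## 7. Conclusions

The dimension in the sample size condition for $O(1/n^2)$ rates can be replaced by a local entropy of the observed empirical landscape. The resulting theorems cover high-dimensional problems whose empirical risks have flat valleys and many basins. For ERM the threshold is sharp up to one factor $\log2\kappa$. Removing that factor, and the additive term in Theorem 9, remains open.

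## Appendix A: Proof of Proposition 4

We use the volume bound: a $k$-dimensional ball of radius $r$ has an $\epsilon$-net of size at most $(1+2r/\epsilon)^k$. Part (a) follows at once.

(b) Every point of $L_S^i(w,t)$ is within $t/8$ of $K\cap B(w,9t/8)$. The latter set has a $(t/8)$-net of size at most $19^kN$.

(c) Let $\Pi$ be the orthogonal projection onto the $k$-dimensional complement of the subspace. For a displacement $h$, strong convexity and smoothness give

$$\langle\nabla F_S(x+h)-\nabla F_S(x),h\rangle\ge\mu\|h-\Pi h\|^2-2\beta\|\Pi h\|\|h\|.$$

If $\|\Pi h\|\le\|h\|/(6\kappa)$, the right side is at least $\mu\|h\|^2/2$. So $F_S$ is $(\mu/2)$-strongly convex along every line in such a direction.

Suppose two points of $L_S^i(w,t)$ differ by such an $h$. For $i=0$, comparison with their midpoint gives $\mu\|h\|^2/8\le2\mu t^2/256$. For $i=1$, we get $\mu\|h\|/2\le2\mu t/16$. In both cases $\|h\|\le t/4$.

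It follows that two points of $L_S^i(w,t)$ whose projections are within $t/(24\kappa)$ are themselves within $t/4$. Covering $\Pi B(w,t)$ by $(1+96\kappa)^k$ balls of radius $t/(48\kappa)$ proves the claim. $\blacksquare$

## Appendix B: Standard Inequalities

**Lemma 16.**

**(a)** (Simes, 1986.) The order statistics of $n$ independent uniform variables on $[0,1]$ satisfy $\mathbb P(U_{(j)}>\alpha j/n\text{ for all }j)=1-\alpha$ for $\alpha\in[0,1]$.

**(b)** (Pinelis and Sakhanenko, 1986.) Let $X_1,\dots,X_n$ be independent centered vectors in a Hilbert space, with $\mathbb E\|X_i\|^k\le\frac12k!\sigma^2B_*^{k-2}$ for all $k\ge2$. Then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>r\Big)\le2\exp\Big(-\frac{r^2}{2(n\sigma^2+B_*r)}\Big).$$

**(c)** (Maurey; see Pisier, 1981.) A point in the convex hull of Euclidean vectors of norm at most $L$ is within $L/\sqrt m$ of an average of $m$ of them, with repetitions allowed.

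**(d)** (Dudley's entropy bound and bounded differences; see Boucheron et al., 2013.) Let $\theta$ range over a subset of a ball of radius $s$ in $\mathbb R^D$. Suppose $\theta\mapsto\phi_\theta(z)$ is $L$-Lipschitz and $|\phi_\theta|\le Ls$. With probability at least $1-e^{-p}$,

$$\sup_\theta(P-P_S)\phi_\theta\le C'Ls\sqrt{(D+p)/n},$$

where $C'$ is an absolute constant.

## Appendix C: Proof of Proposition 7

Write $w=(u,y)$ with $u\in\mathbb R^k$. By a volume argument, the ball $B(2e_1,1)\subset\mathbb R^k$ contains $N\ge2^k$ points $u_j$ that are pairwise at least $1/2$ apart. The functions $\psi_j(u)=(1-16\|u-u_j\|^2)_+^2$ are $128$-smooth, vanish near the origin, and have supports with disjoint interiors.

Let $z$ be uniform on $\{-1,1\}^N$. Put $\alpha=13\mu\sqrt{n/m}$ and

$$f(w;z)=\frac\mu2\|w\|^2+\alpha\Big(1-\sum_jz^{(j)}\psi_j(u)\Big).$$

Then $f\ge0$, $F(w)=\frac\mu2\|w\|^2+\alpha$ and $\nabla f(0;z)=0$. We may take $\beta=\mu+128\alpha\le1665\mu\sqrt{n/m}$. Proposition 4(b) with $K=\{y=0\}$ gives $H^0_S\le3k$.

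Split the sample into $m$ blocks, each of size at least $n/(2m)$. By the Paley–Zygmund inequality and symmetry, a sum of $l$ random signs is at least $\sqrt l/2$ with probability at least $3/32>e^{-3}$. So each coordinate mean $\bar z^{(j)}$ is at least $\sqrt{m/(8n)}$ with probability at least $e^{-3m}$. The coordinates are independent, so this happens for some $j$ with probability at least $\frac12\min\{1,2^ke^{-3m}\}$.

For that $j$, we have $\alpha\bar z^{(j)}>9\mu/2$ and $\|u_j\|\le3$, so $F_S(u_j,0)<\alpha$. Outside the supports of the $\psi_j$ we have $F_S\ge\alpha$. Every ERM therefore has $\|u\|\ge3/4$, and its excess risk is at least $9\mu/32$. $\blacksquare$
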